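# How Much of the State Must Be Recorded for Output-Feedback Controller Synthesis from Noisy Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when data-driven output-feedback synthesis can do without a record of the full state. The plant is linear, discrete-time and of known order, with unknown $(A,B)$ and a known disturbance matrix $B_1$. The input and a partial state $C_rx$ are recorded without error. The disturbance obeys a quadratic bound, which both the actual and the zero disturbance satisfy strictly.

If $C_rB_1$ is not injective, or if $(A,B_1,C_r)$ has any invariant zero, then an unstabilizable plant is consistent with the data, for every experiment and every noise level. Otherwise, for a controllable plant and almost every sufficiently long experiment, the consistent plants are exactly those given by the full state record, up to coordinates. Existing input-state synthesis then applies without loss, provided the recorded signals include the state-dependent parts of the measured and controlled outputs. We also find the least number of signals that must be recorded. Finally, for $B_1=I$, a minimal plant of lag $\ell\ge2$ and a fixed exciting input, a large prior bound $\|A\|\le M$ restores stabilization up to a noise level of exact order $M^{1-\ell}$.

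## I. INTRODUCTION

In this paper, we ask which state variables have to be recorded in order to design an output-feedback controller from noisy data. The question comes from the work of Kristović, Jokić and Lazar [1]. Building on the matrix S-lemma [2], they give exact conditions for dissipativity and $H_2$ performance, with a common certificate, of all plants consistent with an experiment. Their controller reads only a few outputs, but their experiment records the whole state. Every state therefore needs a sensor at least once.

Exact methods for noisy input-output data [3]–[5] use autoregressive models, in which the unknown disturbance enters without dynamics of its own. A disturbance with unknown dynamics is allowed in [6], but it is measured during the experiment. Measurement errors, as opposed to process disturbances, are treated in [7]. These works do not describe the general state-space plants that are consistent with a partial state record and an unmeasured, bounded process disturbance.

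We keep the plant and disturbance model of [1] and record only $r=C_rx$, where $C_r$ has $q<n$ rows. The outcome is decided by the condition

$$
\operatorname{rank}C_rB_1=m_w,\qquad 
\operatorname{rank}\begin{pmatrix}A-\lambda I&B_1\\ C_r&0\end{pmatrix}=n+m_w\quad\text{for all }\lambda\in\mathbb C, \tag{O}
$$

where $m_w$ is the number of disturbance channels. For error-free recording and a strictly satisfied disturbance bound, we prove the following.

1. If (O) fails, an unstabilizable plant explains the data, whatever the experiment (Theorem IV.1). In particular, when $B_1=I$, not one state may be omitted.
2. If a rank test on the data succeeds, the partial record is as informative as the full one (Theorem IV.2). Under a checkable excitation condition the test is also necessary, and for controllable plants it is then equivalent to (O) (Theorem IV.3).
3. If $(A,B_1)$ is controllable and $m_w<n$, then $m_w+1$ generic signals satisfy (O), and $m_w$ signals never do (Corollary IV.4).
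4. For $B_1=I$, a minimal plant and a fixed exciting input, a large prior bound $\|A\|\le M$ helps only at noise levels of order $M^{1-\ell}$ or below, where $\ell$ is the lag (Theorem IV.7).

Several ingredients are known. Condition (O) belongs to the theory of unknown-input observers [8]. Data-driven work on strong observability and on such observers [9], [10] uses recorded states. Identification with unknown inputs is studied in [11]. The fact that low-rank noise leaves an exact relation among the outputs is exploited in [12], and this idea underlies Theorem IV.2. Our reconstruction is a standard subspace method [13], and the lemmas of Section II are variants of results in [14]–[16]. Exponential lower bounds for specially constructed plants with measured state appear in [17], whereas Theorem IV.7 concerns each fixed plant. To our knowledge, the impossibility theorem, the resulting exact characterization and the noise exponent are new.

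*Notation.* We write $\operatorname{col}$ for vertical stacking, $\dagger$ for the pseudo-inverse and $\|\cdot\|$ for the spectral norm. A superscript $+$ denotes the value at the next time step. For a finite sequence $f$, the Hankel matrix $H_j(f)$ has all windows $\operatorname{col}(f(t),\dots,f(t+j-1))$ as its columns. The sequence is *persistently exciting of order $j$* if $H_j(f)$ has full row rank.

## II. PRELIMINARIES

Consider an undisturbed system with $\nu$ states and $k$ inputs,

$$\xi^+=A\xi+Bv,\qquad b=C\xi, \tag{1}$$

with $v$ given on $0,\dots,N-1$ and $\xi,b$ on $0,\dots,N$. Fix $L\ge1$ and let $\mathcal O_j=\operatorname{col}(C,CA,\dots,CA^{j-1})$. Let $\mathcal T(A,B)$ have block rows $i=0,\dots,L$ and block columns $j=0,\dots,L-1$, with block $CA^{i-j-1}B$ for $i>j$ and zero otherwise. With $\Xi=(\xi(0)\ \cdots\ \xi(N-L))$ we have

$$
\begin{pmatrix}H_L(v)\\H_{L+1}(b)\end{pmatrix}=\Gamma(A,B)\begin{pmatrix}H_L(v)\\ \Xi\end{pmatrix},\qquad
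\Gamma(A,B):=\begin{pmatrix}I&0\\ \mathcal T(A,B)&\mathcal O_{L+1}\end{pmatrix}. \tag{2}
$$

Both lemmas of this section are proved in the Appendix.

### A. Persistency of excitation

**Lemma II.1.** *Let $v$ be persistently exciting of order $L+\nu$. If $\operatorname{col}(H_L(v),\Xi)$ does not have full row rank, then some $\omega\ne0$ satisfies $\omega^\top A^jB=0$ for all $j\ge0$ and $\omega^\top\xi(t)=0$ for $t=0,\dots,N$.*

### B. Realization from trajectories

**Lemma II.2.** *Let $C$ have full row rank, let $\mathcal O_L$ be injective, and let $\operatorname{im}\mathcal H=\operatorname{im}\Gamma(A,B)$. There are $\delta_0,c>0$ with the following property. Suppose that $(A',B',C)$ has the same dimensions as $(A,B,C)$, that $\operatorname{im}\mathcal H'\subseteq\operatorname{im}\Gamma(A',B')$, and that $\delta:=\|\mathcal H'-\mathcal H\|\le\delta_0$. Then some invertible $S$ with $CS=C$ satisfies*

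$$\|S^{-1}A'S-A\|+\|S^{-1}B'-B\|\le c\delta .$$

## III. PROBLEM DEFINITION

### A. The plant and the recorded data

The plant is

$$x^+=Ax+Bu+B_1w,\qquad z=C_1x+D_1w+Eu,\qquad y=Cx+Fw,$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^{m_w}$, $m_w\ge1$. As in [1], only $A$ and $B$ are unknown, and $B_1$ has full column rank. The true pair is $(A_\circ,B_\circ)$.

The experiment records $u(0),\dots,u(N-1)$ and

$$r(t)=C_rx(t),\qquad t=0,\dots,N,$$

where $C_r\in\mathbb R^{q\times n}$ is known, has full row rank, and $1\le q<n$.

A *state record* is a matrix $X=(x(0)\ \cdots\ x(N))$. Deleting its last or first column gives $X_-$ or $X_+$, respectively. The matrices $U_-$ and $W$ collect the $N$ samples of $u$ and $w$. The actual state record and disturbance are $X_\circ$ and $W_\circ$.

### B. The disturbance model

A disturbance $W$ is *admissible* if

$$\Phi(W):=\Phi_{11}+\Phi_{12}W^\top+W\Phi_{12}^\top+W\Phi_{22}W^\top\succeq0,$$

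where the blocks are known and $\Phi_{22}\prec0$. The admissible set is compact.

**Assumption III.1.** We have $\Phi(0)\succ0$ and $\Phi(W_\circ)\succ0$.

For the energy bound $WW^\top\preceq\sigma^2I$, this says that $\|W_\circ\|<\sigma$. The assumption is in force throughout. It allows any chosen directions to be removed from the disturbance.

**Lemma III.2.** *Let $K\in\mathbb R^{m_w\times\rho}$ have full column rank. There is $\Psi$ with $\Psi K=I$ such that $\Pi:=I-K\Psi$ satisfies $\Phi(\Pi W_\circ)\succ0$.*

*Proof.* Put $\Omega=\Phi_{11}+\Phi_{12}W_\circ^\top$. Then

$$\Omega+\Omega^\top=\Phi(0)+\Phi(W_\circ)-W_\circ\Phi_{22}W_\circ^\top\succ0 .$$

Hence $\Omega$ and $K^\top\Omega^{-1}K$ are invertible. Take $\Psi=(K^\top\Omega^{-1}K)^{-1}K^\top\Omega^{-1}$. Then $\Psi K=I$, $\Pi K=0$ and $\Psi\Omega\Pi^\top=0$. Expanding with $I=\Pi+K\Psi$ gives

$$\Phi(\Pi W_\circ)=\Pi\,\Phi(W_\circ)\,\Pi^\top+K\Psi\,\Phi_{11}\,(K\Psi)^\top ,$$

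since the cross terms are $K\Psi\Omega\Pi^\top$ and its transpose. The right side is positive definite because $\Pi+K\Psi=I$. ∎

### C. The set of plants consistent with the data

The set used in [1] is

$$\Sigma(X):=\{(A,B)\mid X_+=AX_-+BU_-+B_1W\text{ for some admissible }W\}.$$

With only $r$ recorded, the consistent plants are

$$\Sigma_r:=\bigcup\{\Sigma(X)\mid C_rX=(r(0)\ \cdots\ r(N))\}.$$

Let $\mathcal G$ be the group of invertible $T$ with $C_rT=C_r$ and $TB_1=B_1$. It acts by $T\cdot(A,B)=(TAT^{-1},TB)$, and $\Sigma(TX)=T\cdot\Sigma(X)$. Therefore $\Sigma_r\supseteq\mathcal G\cdot\Sigma(X_\circ)$. Equality means that the missing sensors cost nothing but a choice of coordinates.

### D. The undisturbed subsystem

Suppose that $\operatorname{rank}C_rB_1=m_w$, so that $\operatorname{im}B_1\cap\ker C_r=\{0\}$. Fix a basis consisting of the columns of $B_1$, then $q-m_w$ further vectors, then a basis of $\ker C_r$. After a known invertible transformation of $r$,

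$$x=\operatorname{col}(a,b,\eta),\qquad B_1=\operatorname{col}(I,0,0),\qquad r=\operatorname{col}(a,b). \tag{3}$$

Put $\xi=\operatorname{col}(b,\eta)$, $v=\operatorname{col}(a,u)$ and

$$\nu=n-m_w,\qquad k=m_w+m,\qquad L=n-q+1 .$$

The last $\nu$ state equations contain no disturbance:

$$\xi^+=A_0\xi+B_0v,\qquad b=C_0\xi,\qquad C_0=(I\ \ 0). \tag{4}$$

Both $v$ and $b$ are recorded. We use the notation of Section II for (4).

A kernel vector of the matrix in (O) has $a=0$, $C_0\xi=0$ and $A_0\xi=\lambda\xi$. Conversely, each such $\xi$ extends to a kernel vector. So (O) is equivalent to observability of $(A_0,C_0)$, which fails if $q=m_w$. Under observability $\mathcal O_L$ is injective, because $\operatorname{rank}\mathcal O_1=\nu-L+1$ and the ranks increase strictly until they reach $\nu$.

Our test on the data is

$$\operatorname{rank}\mathcal H=kL+\nu,\qquad \mathcal H:=\operatorname{col}(H_L(v),H_{L+1}(b)). \tag{R}$$

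By (2), it holds if and only if the true $(A_0,C_0)$ is observable and $\operatorname{col}(H_L(v),\Xi_\circ)$ has full row rank.

### E. The control problem

A *controller* is a linear time-invariant system from $y$ to $u$. A *specification* is closed-loop stability, possibly together with strict dissipativity for a quadratic supply rate or a strict $H_2$ bound on $w\to z$. For a fixed controller, a specification is an open condition on $(A,B)$.

**Assumption III.3.** The rows of $C$ and $C_1$ lie in the row space of $C_r$.

This assumption is needed only in statements about controllers. It ensures that $\mathcal G$ acts on the closed loop by a change of coordinates, so specifications are invariant under $\mathcal G$.

**Problem III.4.** Determine which controllers meet a given specification for every plant in $\Sigma_r$, and compare them with those that do so on $\Sigma(X_\circ)$.

## IV. CONTROLLER SYNTHESIS FROM A PARTIAL RECORD

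### A. When no experiment suffices

**Theorem IV.1.** *If $(A_\circ,B_1,C_r)$ violates (O), then $\Sigma_r$ contains a pair with an uncontrollable eigenvalue at $2$. This holds for every $N$, every input and every initial state.*

No feedback stabilizes such a pair, even if it is nonlinear, adaptive or has access to the full state.

*Proof.* We treat the two ways in which (O) can fail. In both, an unrecorded state is made to amplify an arbitrarily small disturbance.

*Step 1: $C_rB_1$ is not injective.* Choose a column $K\ne0$ with $C_rB_1K=0$, and take $\Psi,\Pi$ from Lemma III.2. Put

$$e=B_1K,\qquad f^\top=\Psi B_1^\dagger,\qquad P=I-ef^\top .$$

Then $f^\top e=1$, $f^\top P=0$ and $PB_1=B_1\Pi$. For $\varepsilon>0$, the matrix $T=P+\varepsilon ef^\top$ is invertible and satisfies $C_rT=C_r$. Define

$$X=TX_\circ,\qquad A=PA_\circ T^{-1}+2ef^\top,\qquad B=PB_\circ .$$

The record $X$ reproduces $r$. Since $f^\top T=\varepsilon f^\top$,

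$$X_+-AX_--BU_-=B_1\big(\Pi W_\circ+\varepsilon Kf^\top(X_{\circ,+}-2X_{\circ,-})\big).$$

The disturbance in brackets is admissible for small $\varepsilon$, so $(A,B)\in\Sigma_r$. Finally, $f^\top A=2f^\top$ and $f^\top B=0$.

*Step 2: $C_rB_1$ is injective and $(A_0,C_0)$ is unobservable.* Let $d\ge1$ be the dimension of the unobservable subspace. A change of basis in $\eta$, which belongs to $\mathcal G$, gives $\xi=\operatorname{col}(\xi_1,\zeta)$ with $\zeta\in\mathbb R^d$ unrecorded and

$$
\begin{aligned}
a^+&=A_{11}a+A_{12}\xi_1+G\zeta+B_au+w,\\
\xi_1^+&=A_{21}a+A_{22}\xi_1+B_\xi u .
\end{aligned}\tag{5}
$$

Put $\rho=\max(1,\operatorname{rank}G)\le\min(d,m_w)$. Choose $K\in\mathbb R^{m_w\times\rho}$ of full column rank with $\operatorname{im}G\subseteq\operatorname{im}K$, and take $\Psi,\Pi$ from Lemma III.2. Then $\Pi G=0$.

We keep the actual sequences $a$ and $\xi_1$, and replace $\zeta$. For $g>2$, define backward in time

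$$s(N)=0,\qquad s(t)=\frac{g\Psi a(t+1)-s(t+1)}{g-2}. \tag{6}$$

Set

$$\hat\zeta=s/g-\Psi a,\qquad \hat w(t)=\Pi w(t)+K\big(\Psi a(t+1)-s(t)\big).$$

Write $a^+=\Pi a^++K\Psi a^+$ and use (5) and (6). This gives

$$
\begin{aligned}
a^+&=\Pi(A_{11}a+A_{12}\xi_1+B_au)+gK(\Psi a+\hat\zeta)+\hat w,\\
\hat\zeta^+&=(2-g)(\Psi a+\hat\zeta).
\end{aligned}\tag{7}
$$

Combine (7) with the second equation of (5), and add $d-\rho$ unrecorded states that are identically zero. The result is a plant of order $n$, with the prescribed $B_1$ and $C_r$, that reproduces the data.

As $g\to\infty$, backward induction in (6) gives $s(t)\to\Psi a(t+1)$ for every $t<N$. Hence $\hat W\to\Pi W_\circ$, and the plant belongs to $\Sigma_r$ for large $g$. Since $\Psi\Pi=0$ and $\Psi K=I$, its undisturbed dynamics satisfy

$$(\Psi a+\hat\zeta)^+=2(\Psi a+\hat\zeta)$$

for every input. Thus $2$ is an uncontrollable eigenvalue. ∎

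The location of the invariant zeros played no role, so even stable zeros rule out synthesis.

### B. When nothing is lost

If (R) holds, compute a state record $\hat X$ as follows.

1. Find a basis matrix $\hat{\mathcal O}$ of $\operatorname{im}\big(H_{L+1}(b)(I-H_L(v)^\dagger H_L(v))\big)$ whose first block row is $C_0$.
2. Solve $\hat{\mathcal O}_{\rm up}\hat A_0=\hat{\mathcal O}_{\rm low}$, where the two matrices consist of the first and the last $L$ block rows of $\hat{\mathcal O}$.
3. Solve the linear equations $\hat\xi^+=\hat A_0\hat\xi+\hat B_0v$, $C_0\hat\xi=b$ for $\hat B_0$ and $\hat\xi(0),\dots,\hat\xi(N)$. Put $\hat x=\operatorname{col}(a,\hat\xi)$.

**Theorem IV.2.** *Suppose that $\operatorname{rank}C_rB_1=m_w$ and that (R) holds. Then the three steps can be carried out, $\hat X=TX_\circ$ for some $T\in\mathcal G$, and*

$$\Sigma_r=\mathcal G\cdot\Sigma(X_\circ)=\mathcal G\cdot\Sigma(\hat X),\qquad \operatorname{rank}\operatorname{col}(\hat X_-,U_-)=n+m .$$

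*Proof.* *Step 1: the state record is unique up to $\mathcal G$.* Let $(A_0,B_0,\xi_\circ)$ be the true quantities in (4). By (R), $\mathcal O_L$ is injective and $\operatorname{im}\mathcal H=\operatorname{im}\Gamma(A_0,B_0)$.

Let $(A_0',B_0',\xi')$ be any solution of (4) with the recorded $v$ and $b$. By (2), $\operatorname{im}\mathcal H\subseteq\operatorname{im}\Gamma(A_0',B_0')$. Lemma II.2 with $\delta=0$ gives $S$ with

$$C_0S=C_0,\qquad S^{-1}A_0'S=A_0,\qquad S^{-1}B_0'=B_0 .$$

Then $S^{-1}\xi'-\xi_\circ$ is a free response of (4) with zero output, so it vanishes. The corresponding state record is therefore $\operatorname{diag}(I,S)X_\circ$, and $\operatorname{diag}(I,S)\in\mathcal G$.

Every record that contributes to $\Sigma_r$ solves (4) for some matrices. Hence $\Sigma_r=\mathcal G\cdot\Sigma(X_\circ)$.

*Step 2: the computation.* By (2), the image in the first step of the procedure equals that of $\mathcal O_{L+1}\Xi_\circ(I-H_L(v)^\dagger H_L(v))$. This is $\operatorname{im}\mathcal O_{L+1}$, because $\operatorname{col}(H_L(v),\Xi_\circ)$ has full row rank. Thus $\hat{\mathcal O}=\mathcal O_{L+1}S$ for an invertible $S$ with $C_0S=C_0$, and $\hat A_0=S^{-1}A_0S$.

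The third step has the solution $(S^{-1}B_0,S^{-1}\xi_\circ)$. By Step 1, each of its solutions gives a record in $\mathcal GX_\circ$.

Finally, up to a row permutation, $\operatorname{col}(X_{\circ,-},U_-)$ contains $\operatorname{col}(H_L(v),\Xi_\circ)$'s first block row and last block row in its first $N-L+1$ columns. It therefore has full row rank, and so does $\operatorname{col}(\hat X_-,U_-)$. ∎

Under Assumption III.3, the synthesis inequalities of [1, Thms. IV.1 and IV.2] may now be applied to $\hat X$. They characterize the existence of a controller of order $n$ with a certificate common to all of $\Sigma(\hat X)$. Such a certificate passes between $\Sigma(\hat X)$ and $\Sigma(X_\circ)$ by a congruence, with the controller unchanged. The inequalities therefore certify exactly the same performance levels as they would with the true states.

The next theorem solves Problem III.4 for exciting data. Its excitation condition involves only recorded signals.

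**Theorem IV.3.** *Let Assumption III.3 hold, let $\operatorname{rank}C_rB_1=m_w$, and let $v$ be persistently exciting of order $L+\nu$. For any controller and specification, the following are equivalent:*

*i) The controller meets the specification for all $(A,B)\in\Sigma_r$.*

*ii) Condition (R) holds, and the controller meets the specification for all $(A,B)\in\Sigma(\hat X)$.*

*If $(A_\circ,(B_\circ\ \ B_1))$ is controllable, then (R) is equivalent to (O) for such data. For fixed $x(0)$ and $N\ge(k+1)(L+\nu)$, the excitation condition holds for Lebesgue-almost every $(U_-,W_\circ)$.*

*Proof.* *Step 1: the equivalence.* By Theorem IV.2, it suffices to show that $\Sigma_r$ contains an unstabilizable pair when (R) fails. If $(A_0,C_0)$ is unobservable, this is Theorem IV.1.

Otherwise $\operatorname{col}(H_L(v),\Xi_\circ)$ is rank deficient. Take $\omega$ from Lemma II.1 and put $f=\operatorname{col}(0,\omega)/\|\omega\|$. Then $f^\top X_\circ=0$ and $f^\top B_1=0$. With $P=I-ff^\top$, define

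$$A=PA_\circ+2ff^\top,\qquad B=PB_\circ .$$

We obtain $AX_{\circ,-}+BU_-+B_1W_\circ=PX_{\circ,+}=X_{\circ,+}$. So $(A,B)\in\Sigma_r$, while $f^\top A=2f^\top$ and $f^\top B=0$.

*Step 2: controllable plants.* By the Hautus test, $(A_\circ,(B_\circ\ \ B_1))$ is controllable if and only if $(A_0,B_0)$ is. Lemma II.1 then shows that $\operatorname{col}(H_L(v),\Xi_\circ)$ has full row rank. Thus (R) reduces to observability of $(A_0,C_0)$, which is (O).

*Step 3: genericity.* The map $(U_-,W_\circ)\mapsto(U_-,a(1),\dots,a(N))$ is an affine bijection, because $w(t)$ enters $a(t+1)$ through the identity. So $v(1),\dots,v(N-1)$ can be prescribed freely.

Let $j=L+\nu$. Take $v(ij)$ to be the $i$th unit vector for $i=1,\dots,k$, and $v(t)=0$ at all other times $t\geq1$. The windows starting at $t=1,\dots,kj$ are then distinct unit vectors. Hence some maximal minor of $H_j(v)$ is a nonzero polynomial in $(U_-,W_\circ)$, and it vanishes only on a null set. ∎

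### C. The least number of recorded signals

**Corollary IV.4.** *Let $m_w<n$ and $\beta=\max_{\lambda\in\mathbb C}\big(n-\operatorname{rank}(A_\circ-\lambda I\ \ B_1)\big)$. The least $q$ for which some $C_r$ satisfies (O) is*

$$q^*=m_w+\max(1,\beta),$$

*where $q^*=n$ means that the whole state is needed. Almost every $C_r$ with $q^*$ rows satisfies (O). In particular, $q^*=m_w+1$ if $(A_\circ,B_1)$ is controllable.*

*Proof.* For a maximizing $\lambda$, the matrix in (O) has rank at most $n-\beta+q$. So $q\ge m_w+\beta$. Section III-D gives $q>m_w$.

Conversely, choose coordinates $x=\operatorname{col}(a,\xi)$ with $B_1=\operatorname{col}(I,0)$, and let $(A_{21}\ \ A_{22})$ be the lower block row of $A_\circ$. Then $\beta$ is the largest geometric multiplicity in the uncontrollable part of $(A_{22},A_{21})$, or zero if there is no such part.

Choose $J$ so that the assignable eigenvalues of $A_{22}-A_{21}J$ are simple and differ from the uncontrollable ones. The largest geometric multiplicity of this matrix is $\max(1,\beta)$. By the rational canonical form, it is observable through a real matrix $C'$ with that many rows. Recording $\operatorname{col}(a+J\xi,\,C'\xi)$ makes the undisturbed subsystem observable, so (O) holds.

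Finally, (O) says that $C_rB_1$ is injective and that $\big((I-B_1(C_rB_1)^\dagger C_r)A_\circ,\ C_r\big)$ is observable. This holds wherever a certain polynomial in the entries of $C_r$ is nonzero. The construction above shows that the polynomial is not identically zero. ∎

### D. Vanishing disturbances and sensor errors

Exciting $u$ alone is not enough. The disturbance must actually occur, since it reveals how the known direction $B_1$ lies relative to the unrecorded states.

**Proposition IV.5.** *If $W_\circ=0$, then $\Sigma_r$ contains an unstabilizable pair, for every $C_r$ with $q<n$ and every input.*

*Proof.* By Theorem IV.1, we may use the coordinates (3). Let $f$ be the last unit vector of $\mathbb R^n$ and $e$ the first unit vector of $\mathbb R^{m_w}$. For $g>0$, put

$$T=I+gfe^\top B_1^\top,\qquad \Delta=g^{-1}ef^\top(A_\circ-2I\ \ B_\circ),\qquad (A\ \ B)=(A_\circ\ \ B_\circ)-TB_1\Delta .$$

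The matrix $T$ is invertible, $C_rT=C_r$, and $f^\top TB_1=ge^\top$. Hence $f^\top(A-2I\ \ B)=0$. Moreover,

$$X_{\circ,+}=AX_{\circ,-}+BU_-+TB_1W,\qquad W=\Delta\operatorname{col}(X_{\circ,-},U_-).$$

For large $g$ this $W$ is admissible. Then $(T^{-1}AT,T^{-1}B)\in\Sigma(T^{-1}X_\circ)\subseteq\Sigma_r$. ∎

Although (R) is an exact rank condition, the guarantee it provides survives small recording errors. Suppose the recorder returns $\tilde r$ with $\max_t\|\tilde r(t)-r(t)\|\le\varepsilon$. Let $\Sigma_r^\varepsilon$ be the set of plants consistent with some sequence within $\varepsilon$ of $\tilde r$.

**Proposition IV.6.** *Let Assumption III.3 hold, and let the error-free data satisfy the hypotheses of Theorem IV.2. A controller that meets a specification on $\Sigma(X_\circ)$ also meets it on $\Sigma_r^\varepsilon$ for all sufficiently small $\varepsilon$.*

*Proof.* Otherwise there are $\varepsilon_j\to0$ and plants $(A_j,B_j)\in\Sigma_r^{\varepsilon_j}$ that violate the specification, with records $X_j$ and admissible disturbances $W_j$. Their signals $v_j,b_j$ converge to $v,b$.

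By Lemma II.2, after applying elements of $\mathcal G$, their matrices in (4) converge to $(A_0,B_0)$. Injectivity of $\mathcal O_L$ gives $\xi_j(0)\to\xi_\circ(0)$, and then (4) gives $X_j\to X_\circ$. Along a subsequence, $W_j$ converges to an admissible matrix. Therefore

$$(A_j\ \ B_j)=(X_{j,+}-B_1W_j)\operatorname{col}(X_{j,-},U_-)^\dagger$$

converges to an element of $\Sigma(X_\circ)$. This contradicts openness of the specification. ∎

### E. A prior bound on the dynamics

The plants constructed in Theorem IV.1 have large entries when the noise is small. We now quantify what is gained by excluding large entries, in the common case $B_1=I$.

Let $C_r=(I_q\ \ 0)$ and let the disturbance bound be $\|W\|\le\sigma$. Assume that $(A_\circ,B_\circ,C_r)$ is minimal. Its lag $\ell$ is the least $j$ for which $\mathcal O_j$ is injective, so $\ell\ge\lceil n/q\rceil\ge2$. Fix $x(0)$, an input that is persistently exciting of order $\ell+n$, and $\kappa\in[0,1)$.

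**Theorem IV.7.** *There are $c_1,c_2,c_3,M_0>0$, depending only on the plant, $C_r$, $x(0)$, the input and $\kappa$, such that the following hold whenever $M\ge M_0$, $0<\sigma\le1$ and $\|W_\circ\|\le\kappa\sigma$.*

*i) If $\sigma M^{\ell-1}\ge c_1$, then $\Sigma_r$ contains an unstabilizable pair with $\|A\|\le M$ and $\|B\|\le\|B_\circ\|$.*

*ii) If $\sigma M^{\ell-1}\le c_2$, then every pair in $\Sigma_r$ with $\|A\|\le M$ lies within $c_3\sigma M^{\ell-1}$ of $(A_\circ,B_\circ)$, after a change of basis that preserves $C_r$.*

By ii), any fixed controller from $r$ to $u$ that stabilizes the true plant stabilizes all these pairs once $\sigma M^{\ell-1}$ is small enough. The critical noise level is thus of order $M^{1-\ell}$.

*Proof.* *Step 1: statement i).* Put $\mathcal N_0=\mathbb R^n$ and $\mathcal N_j=\ker\mathcal O_j$. Decompose $\mathbb R^n$ orthogonally into the nonzero subspaces $\mathcal N_{j-1}\cap\mathcal N_j^\perp$, $j=1,\dots,\ell$. This change of basis preserves $C_r$ and, after the same rotation of $w$, preserves $B_1=I$ and the disturbance bound. Since $A_\circ\mathcal N_j\subseteq\mathcal N_{j-1}$, the blocks $A_{ij}$ of $A_\circ$ vanish for $j>i+1$.

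For $0<\theta\le1$, let $T=\operatorname{diag}(I,\theta I,\dots,\theta^{\ell-1}I)$. Then $C_rT=C_r$ and $\|TA_\circ T^{-1}\|\le\alpha/\theta$, where $\alpha=\sum_{i,j}\|A_{ij}\|$. Let $f$ be the last unit vector and $P=I-ff^\top$. Define

$$A=PTA_\circ T^{-1}+2ff^\top,\qquad B=PTB_\circ .$$

This pair is unstabilizable, and $\|B\|\le\|B_\circ\|$. It explains the record $TX_\circ$ with the disturbance

$$W=PTW_\circ+\theta^{\ell-1}ff^\top(X_{\circ,+}-2X_{\circ,-}).$$

Because $\sigma\le1$, we have $\|X_{\circ,+}-2X_{\circ,-}\|\le\alpha'$ for a constant $\alpha'$. Take $M_0=\alpha+2$ and $\theta=M_0/M$. Then $\|A\|\le M$ and

$$\|W\|\le\kappa\sigma+\alpha'(M_0/M)^{\ell-1}.$$

This is at most $\sigma$ when $\sigma M^{\ell-1}\ge c_1:=\alpha'M_0^{\ell-1}/(1-\kappa)$.

*Step 2: statement ii).* Use Section II with $L=\ell$, input $u$ and output $r$. Let $\mathcal H^0$ be the left side of (2) for the undisturbed response to the same $x(0)$ and input. Lemma II.1 gives $\operatorname{im}\mathcal H^0=\operatorname{im}\Gamma(A_\circ,B_\circ)$. The corresponding recorded matrix is $\mathcal H=\mathcal H^0+O(\sigma)$.

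Let $(A,B)\in\Sigma_r$ have $\|A\|\le M$ and explain the data with a disturbance $w$. The columns of

$$\mathcal H':=\mathcal H-\operatorname{col}\big(0,\ \mathcal T(A,I)H_\ell(w)\big)$$

lie in $\operatorname{im}\Gamma(A,B)$. The blocks of $\mathcal T(A,I)$ contain powers of $A$ only up to $\ell-1$. So $\|\mathcal T(A,I)\|\le\ell M^{\ell-1}$, while $\|H_\ell(w)\|\le\sqrt\ell\,\sigma$.

Hence $\|\mathcal H'-\mathcal H^0\|=O(\sigma M^{\ell-1})$, uniformly over these pairs. Lemma II.2 completes the proof. ∎

## V. EXAMPLES

### A. A plant that explains every record

Let $n=2$, $B_1=\operatorname{col}(1,0)$ and $r=x_1$. The construction (7) gives

$$A=\begin{pmatrix}g&g\\2-g&2-g\end{pmatrix},\qquad B=0,$$

with eigenvalues $0$ and $2$. Suppose that $|r(t)|\le1$ and $g>3$. Induction in (6) gives $|s(t)|\le g/(g-3)$, and therefore

$$|\hat w(t)|=\frac{|s(t+1)-2r(t+1)|}{g-2}\le\frac3{g-3}.$$

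This plant ignores its input. Yet it reproduces every such record, of any length, with a disturbance as small as desired.

### B. Active suspension

The quarter-car model in [1] has state $\operatorname{col}(x_b,v_b,x_w,v_w)$, and the road disturbance enters only the equation for $v_w$. If $v_w$ is recorded, the undisturbed subsystem has state $\operatorname{col}(x_b,v_b,x_w)$ and

$$A_0=I+T_s\begin{pmatrix}0&1&0\\-k_s/m_b&-b_s/m_b&k_s/m_b\\0&0&0\end{pmatrix}.$$

It is controllable from $(v_w,u)$ and observable from $x_b$. The eigenvector $\operatorname{col}(1,0,1)$ is invisible in the suspension deflection $x_b-x_w$. Theorems IV.1–IV.3 give the following outcomes.

| Recorded signals | Condition (O) | Outcome |
|---|---|---|
| $x_b,\ x_w,\ v_w$ | holds | no loss for almost every experiment with $N\ge15$ |
| $x_b,\ v_w$ | holds | state record recovered up to $\mathcal G$ for almost every experiment with $N\ge18$ |
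| $x_b-x_w,\ v_w$ | invariant zero at $1$ | an unstabilizable plant is always consistent |
| $x_b,\ v_b,\ x_w$ | $C_rB_1=0$ | an unstabilizable plant is always consistent |

The first row covers the measured and controlled outputs used in [1], so that design needs no sensor for the body velocity.

The last row also covers those outputs, but it certifies nothing. The kinematic relation between $x_w$ and $v_w$ is part of the unknown matrix $A$. The data therefore do not fix the scale of $v_w$, and the bound on $w$ loses its force.

## VI. CONCLUSIONS

With error-free sensors, a strictly satisfied disturbance bound and exciting data, a partial state record either gives the same plants as the full record, up to coordinates, or admits an unstabilizable plant. For controllable plants, condition (O) determines whether the full information is recovered. When the disturbance reaches every mode, the number of sensors needed in the experiment is governed by the number of disturbance channels, not by the order of the plant.

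Three questions remain open here: a complete characterization for data that are not exciting, synthesis for a prescribed level of sensor error, and the exponent of Theorem IV.7 for general $B_1$.

## APPENDIX

### A. Proof of Lemma II.1

Rank deficiency gives $(\gamma_0,\dots,\gamma_{L-1},\omega)\ne0$ with

$$\omega^\top\xi(t)+\sum_{i=0}^{L-1}\gamma_i^\top v(t+i)=0,\qquad t=0,\dots,N-L .$$

Let $\chi$ be the characteristic polynomial of $A$ and put $\gamma(\lambda)=\sum_i\gamma_i\lambda^i$. Apply $\chi$, evaluated at the forward shift, to this identity. By (1), the polynomial

$$\omega^\top\operatorname{adj}(\lambda I-A)B+\chi(\lambda)\gamma(\lambda)^\top,$$

evaluated at the shift, annihilates $v$ for $t=0,\dots,N-L-\nu$. Its degree is less than $L+\nu$, so it is zero by persistency of excitation.

Thus $\omega^\top(\lambda I-A)^{-1}B=-\gamma(\lambda)^\top$. The left side is strictly proper and the right side is a polynomial, so both vanish. Hence $\omega\ne0$ and $\omega^\top A^jB=0$ for all $j$.

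It follows that $\omega^\top\xi(t)=\omega^\top A^t\xi(0)$. This vanishes for $t\le N-L$, where $N-L\ge\nu$. By the Cayley–Hamilton theorem, it vanishes for all $t$. ∎

### B. Proof of Lemma II.2

All $O(\delta)$ bounds below depend only on $A,B,C,L$ and $\mathcal H$.

*Step 1: coordinates.* Write $\Gamma=\Gamma(A,B)$. It is injective, so $\mathcal H=\Gamma Y$ with $Y$ of full row rank. Then $\mathcal H'Y^\dagger=\Gamma+O(\delta)$.

The first two block rows of $\Gamma$ form $\operatorname{diag}(I,C)$, which has full row rank. Multiplying $\mathcal H'Y^\dagger$ on the right by a suitable matrix $I+O(\delta)$ makes its corresponding rows exactly $\operatorname{diag}(I,C)$. Its columns remain in $\operatorname{im}\Gamma(A',B')$. Hence, for some $Z$ and $S$,

$$\begin{pmatrix}I&0\\ \mathcal T(A',B')+\mathcal O'_{L+1}Z&\mathcal O'_{L+1}S\end{pmatrix}=\Gamma+O(\delta),\qquad CS=C,$$

where $\mathcal O'_j$ is formed from $(A',C)$. For small $\delta$, the matrix $\mathcal O'_{L+1}S$ is injective, so $S$ is invertible. Change basis so that $S=I$.

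Now $\mathcal O'_{L+1}=\mathcal O_{L+1}+O(\delta)$. The last $L$ block rows of the left side equal $\mathcal O'_LA'$, and $\mathcal O_L$ is injective. Therefore $A'=A+O(\delta)$.

*Step 2: the input matrix.* We claim that the linear map $(\tilde B,Z)\mapsto\mathcal T(A,\tilde B)+\mathcal O_{L+1}Z$ is injective. Suppose its value is zero, and examine the block columns in the order $j=L-1,\dots,0$.

By induction, $CA^i\tilde B=0$ for $i<L-1-j$. So only the last block of column $j$ of $\mathcal T(A,\tilde B)$ can be nonzero. This gives $\mathcal O_LZ_j=0$, hence $Z_j=0$, and then $CA^{L-1-j}\tilde B=0$. At the end $\mathcal O_L\tilde B=0$, so $\tilde B=0$. This proves the claim.

Replacing $A$ by $A'$ changes the map by $O(\delta)$ in operator norm, so its smallest singular value stays bounded away from zero. By Step 1, the changed map sends both $(B',Z)$ and $(B,0)$ to $\mathcal T(A,B)+O(\delta)$. Hence $B'=B+O(\delta)$. ∎

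## REFERENCES

[1] P. Kristović, A. Jokić and M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-state data," arXiv:2507.06788.

[2] H. J. van Waarde, M. K. Camlibel and M. Mesbahi, "From noisy data to feedback controllers: non-conservative design via a matrix S-lemma," arXiv:2006.00870.

[3] H. J. van Waarde, J. Eising, M. K. Camlibel and H. L. Trentelman, "A behavioral approach to data-driven control with noisy input-output data," arXiv:2206.08408.

[4] T. R. V. Steentjes, M. Lazar and P. M. J. Van den Hof, "On data-driven control: informativity of noisy input-output data with cross-covariance bounds," arXiv:2111.14193.

[5] P. Kristović, A. Jokić and M. Lazar, "Output-feedback controller synthesis for dissipativity and $H_2$ performance of autoregressive systems from noisy input-output data," arXiv:2604.01347.

[6] P. Kristović, A. Jokić and M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-output data," arXiv:2605.26751.

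[7] L. Li, A. Bisoffi, C. De Persis and N. Monshizadeh, "Controller synthesis from noisy-input noisy-output data," arXiv:2402.02588.

[8] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[9] J. Eising and H. L. Trentelman, "Informativity of noisy data for structural properties of linear systems," arXiv:2010.15564.

[10] M. S. Turan and G. Ferrari-Trecate, "Data-driven unknown-input observers and state estimation," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[11] H. J. Palanthandalam-Madapusi and D. S. Bernstein, "A subspace algorithm for simultaneous identification and input reconstruction," *Int. J. Adapt. Control Signal Process.*, vol. 23, pp. 1053–1069, 2009.

[12] W. Cao, G. Picci and A. Lindquist, "Identification of low rank vector processes," *Automatica*, vol. 151, 110938, 2023.

[13] M. Verhaegen and P. Dewilde, "Subspace model identification, Part 1," *Int. J. Control*, vol. 56, 1992.

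[14] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[15] Y. Yu, S. Talebi, H. J. van Waarde, U. Topcu, M. Mesbahi and B. Açıkmeşe, "On controllability and persistency of excitation in data-driven control: extensions of Willems' fundamental lemma," *Proc. IEEE CDC*, 2021.

[16] M. K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: from finite time series to linear system," arXiv:2405.18962.

[17] A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035.
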